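\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{A Short Proof of Spectrum Estimation from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Valiant showed that the eigenvalues of a covariance matrix can be
recovered in polynomial time from fewer samples than there are dimensions,
given only a fourth moment and an upper bound on the spectrum. We give a short,
self-contained proof of their main theorem, with a somewhat smaller error
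bound. We estimate the spectral moments by multiplying the empirical covariance
matrices of disjoint blocks of samples. One application of the law of total
variance then takes the place of the combinatorial analysis at the heart of the
original proof. The eigenvalues are obtained from the moments by an explicit
formula, whose analysis needs neither linear programming nor Wasserstein
duality.
\end{abstract}

\section{Introduction}

The spectrum of a covariance matrix tells us how many directions of a
distribution matter, and how much. With $n$ samples in dimension $d\gg n$, the
empirical covariance has rank at most $n$, and its eigenvalues are a poor guide
to the true ones. Kong and Valiant~\cite{KV} proved that the spectrum can be
estimated consistently even when $n/d\to0$. Their plan is natural: estimate the
first few spectral moments, and then find a spectrum that fits them. Carrying
it out, however, takes a long combinatorial computation of a variance, followed
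by a stability theory for the moment problem. This paper answers the following
question: \emph{Can the same guarantee be proved without expanding the variance
and without solving a moment problem?} It can, in about two pages.

\subsection{Setup and Definitions}

We observe $Y=XS$, where $S$ is an unknown real $d\times d$ matrix, and
$X\in\mathbb{R}^{n\times d}$ has i.i.d.\ entries with mean $0$, variance $1$
and fourth moment $\beta$. Necessarily $\beta\ge1$. Writing rows as column
vectors, each sample has the form $y=S^Tx$, where $x$ is a row of $X$. The
population covariance is $\Sigma=\E[yy^T]=S^TS$. Its eigenvalues are
$\lambda_1\le\dots\le\lambda_d$, and as in~\cite{KV} the algorithm is given an
upper bound $b$ on them.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius
norm. Multiplying on either side by a matrix of operator norm at most $1$ does
not increase the Frobenius norm. Running times count operations on real
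numbers, including square roots, sines and cosines.

\subsection{Related Work}

\noindent\textbf{The Variance of Moment Estimators.}
Building on Li, Nguyen and Woodruff~\cite{LNW}, Kong and Valiant estimate
$\tr(\Sigma^k)$ by averaging over increasing cycles in the Gram matrix. To
bound the variance they adapt a method of Yin and Krishnaiah~\cite{YK}. The
terms are classified by pairs of set partitions, and each class is bounded
using a multi-index Cauchy--Schwarz inequality, an inductive count of arcs and
cycles, and inclusion--exclusion \cite[Appendix~B]{KV}. Sharper analyses by Chu
and Cortinovis~\cite{CC} and Horesh et al.~\cite{HKLN} apply to Gaussian data
only. For the analogous problem on quantum states~\cite{PTTW}, Bakshi, Singh
and Tan~\cite{BST} control variances through Efron--Stein decompositions and
derivatives of matrix functions. We know of no earlier proof of the theorem
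of~\cite{KV}, in its full generality, that avoids the partition argument.

\medskip
\noindent\textbf{Sample Splitting and Matrix Products.}
Substituting independent estimates into a multilinear form is a standard way to
remove bias. Koltchinskii and Li~\cite{KL} develop it for general smooth
functionals, including functionals of covariance operators. Analyzing a random
matrix product one factor at a time is the approach of Huang, Niles-Weed, Tropp
and Ward~\cite{HNTW}, who bound norms of the product. Our
Lemma~\ref{lem:product} is a recursion of the same kind for the variance of
linear functionals.

\medskip
\noindent\textbf{From Moments to Distributions.}
The reconstruction in~\cite{KV} solves a linear program on a grid and rounds
the solution to quantiles. Its analysis uses Kantorovich--Rubinstein duality,
a proof of Jackson's theorem by mollification and interpolation, and a bound on
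an inverse Vandermonde matrix. Braverman, Krishnan and Musco~\cite{BKM} and
Musco et al.~\cite{MMRS} give cleaner and sharper analyses based on duality,
Jackson's theorem and Chebyshev moments. Our reconstruction is a discrete form
of the kernel polynomial method~\cite{WWAF}, which is also analyzed
in~\cite{BKM}. Its ingredients are classical. The kernel is that of Fej\'er and
Korovkin, used in Rivlin's proof of Jackson's theorem~\cite{Rivlin}, and its
restriction to roots of unity is familiar from quantum phase
estimation~\cite{BDM}. The last step is a version of monotone
rearrangement~\cite{CFG}. We prove everything that we use about these tools.

\subsection{Summary of Approach and Results}

We prove the following theorem.

\begin{theorem}[Main Theorem]\label{thm:main}
There is an algorithm that, given $Y$, $b$ and any integer $k\ge1$, runs in
time $\mathrm{poly}(n,d,k)$ and returns $\hat\lambda_1,\dots,\hat\lambda_d$ with
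\[
\E\left[\sum_{i=1}^d|\lambda_i-\hat\lambda_i|\right]\le
bd\left(g(k)\left(\frac{d^{k/2-1}}{n^{k/2}}+\frac1{\sqrt{nd}}\right)+\frac5k\right),
\qquad g(k)=3\,(72\beta k)^{k/2}.
\]
\end{theorem}

The Main Theorem of Kong and Valiant \cite[Theorem~2]{KV} has the same
hypotheses, and the bound
\[
bd\left(C'(6k)^{3k+1}\beta^{k/2}\left(\frac{d^{k/2-1}}{n^{k/2}}
+\frac{1+d^{\frac14-\frac1{2k}}}{n^{1/2}}\right)+\frac Ck+\frac1d\right).
\]
Since $3\le6k$ and $\sqrt{72k}\le(6k)^3$, Theorem~\ref{thm:main} implies it for
all $n$, $d$ and $k$, with $C'=1$ and $C=5$. Consistency in the sublinear
regime follows as well. Fix $b$ and $\beta$, and suppose that $d\to\infty$ with
$n/d^{1-\epsilon}\to\infty$ for every $\epsilon>0$. For each fixed $k$ the
factor multiplying $g(k)$ tends to $0$, so the expected error is $o(d)$ if $k$
grows slowly enough.

Our approach is to estimate the \emph{counting function}
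\[
N(t)=\sum_{i=1}^d\one[\lambda_i\le t]
\]
by a linear combination of estimated moments. This calls for two ingredients:
estimates of the moments, and polynomials that can stand in for the step
functions.

\begin{proposition}[Moment Estimation]\label{prop:moments}
Suppose that $\|\Sigma\|\le1$ and $n\ge k$. For $0\le j\le k$, the output
$\hat\alpha_j$ of Algorithm~\ref{alg:moments} has mean $\tr(\Sigma^j)$ and
variance at most
\[
V=(8\beta k)^k\max\{d/n,\ (d/n)^k\}.
\]
\end{proposition}

\begin{proposition}[Polynomial Steps]\label{prop:steps}
For every $k\ge1$ there are real polynomials
$q_t(\lambda)=\sum_{j=0}^kc_j(t)\lambda^j$, indexed by $t\in[0,1]$, such that
\[
\sum_{j=0}^k|c_j(t)|\le3^{k+1}\quad\text{for all }t,\qquad
\int_0^1\bigl|q_t(\lambda)-\one[\lambda\le t]\bigr|\,dt\le\frac5k
\quad\text{for all }\lambda\in[0,1].
\]
The map $t\mapsto q_t$ is piecewise constant with $O(k)$ pieces, and can be
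computed in time $\mathrm{poly}(k)$.
\end{proposition}

\subsection{Organization of Paper}

Section~\ref{sec:moments} proves Proposition~\ref{prop:moments}.
Section~\ref{sec:spectrum} deduces Theorem~\ref{thm:main} from the two
propositions, and Section~\ref{sec:steps} completes the argument by proving
Proposition~\ref{prop:steps}. The appendix is not needed for the main theorem.
It gives a short proof of a separate result of~\cite{KV}, the multiplicative
guarantee for their cycle estimator.

\section{Estimating the Spectral Moments}\label{sec:moments}

A power of the empirical covariance is biased because all of its factors are
built from the same samples. We therefore give each factor its own samples.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} $Y\in\mathbb{R}^{n\times d}$ and an integer $k\le n$.
\STATE Form $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ samples. Let $M_j$ be
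the average of $yy^T$ over block $j$.
\STATE \textbf{Output:} $\hat\alpha_0=d$, and
$\hat\alpha_j=\tr(M_1M_2\cdots M_j)$ for $1\le j\le k$.
\end{algorithmic}
\caption{[Estimating the First $k$ Moments]\label{alg:moments}}
\end{algorithm}

The variance of the trace alone is too weak a quantity to carry through an
induction on $j$. The remedy is to track all linear functionals at once.

\begin{definition}
A random real $d\times d$ matrix $M$ has \emph{noise level} $\rho$ if
$\|\E[M]\|\le1$ and
\[
\Var[\tr(AM)]\le\frac\rho d\,\|A\|_F^2
\qquad\text{for every fixed }A\in\mathbb{R}^{d\times d}.
\]
\end{definition}

Taking $A=I$ shows that such a matrix satisfies $\Var[\tr(M)]\le\rho$.

\begin{lemma}\label{lem:product}
If $M$ and $M'$ are independent, with noise levels $\rho$ and $\rho'$, then
$MM'$ has noise level $(1+\rho)(1+\rho')-1$.
\end{lemma}

\begin{proof}
The mean $\E[MM']=\E[M]\,\E[M']$ has norm at most $1$. Fix $A$. The $(r,s)$
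entry of $AM$ is $\tr(e_se_r^TAM)$, so its variance is at most $\rho/d$ times
the squared length of row $r$ of $A$. Summing over $r$ and $s$ gives
\[
\E\|AM\|_F^2\le\|A\,\E[M]\|_F^2+\rho\|A\|_F^2\le(1+\rho)\|A\|_F^2 .
\]
Now condition on $M$ and apply the law of total variance:
\begin{align*}
\Var[\tr(AMM')]
&=\Var\bigl[\tr(\E[M']AM)\bigr]+\E\bigl[\Var[\tr(AMM')\mid M]\bigr]\\
&\le\frac\rho d\,\|A\|_F^2+\frac{\rho'}d\,\E\|AM\|_F^2
\ \le\ \frac{\rho+\rho'(1+\rho)}d\,\|A\|_F^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

By independence, $\E[M_1\cdots M_j]=\Sigma^j$, so $\hat\alpha_j$ is unbiased.
For the variance, let $x$ be a row of $X$ and let $B$ be a fixed matrix. In the
expansion
\[
x^TBx-\tr(B)=\sum_rB_{rr}(x_r^2-1)+\sum_{r<s}(B_{rs}+B_{sr})\,x_rx_s
\]
the terms are uncorrelated, because the coordinates of $x$ are independent and
centered. Hence
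\begin{equation}\label{eq:quad}
\Var[x^TBx]=(\beta-1)\sum_rB_{rr}^2+\sum_{r<s}(B_{rs}+B_{sr})^2
\le2\beta\|B\|_F^2 .
\end{equation}
For a sample $y=S^Tx$ we have $\tr(Ayy^T)=x^TSAS^Tx$, and
$\|SAS^T\|_F\le\|A\|_F$ since $\|S\|\le1$. Averaging over a block divides the
variance by $m\ge n/(2k)$. Thus each $M_j$ has noise level $\rho=4\beta kd/n$.
By repeated use of Lemma~\ref{lem:product}, the product $M_1\cdots M_j$ has
noise level $(1+\rho)^j-1$. The binomial theorem now gives
\[
\Var[\hat\alpha_j]\le(1+\rho)^k-1\le2^k\max\{\rho,\rho^k\}\le V,
\]
as claimed.\qed

\section{From Moments to Spectrum}\label{sec:spectrum}

Let $\clip(u)$ be the point of $[0,1]$ nearest to $u$. Since the eigenvalues
are sorted, $\clip(i-N(t))$ equals $1$ for $t<\lambda_i$ and $0$ otherwise. So
when $\|\Sigma\|\le1$,
\begin{equation}\label{eq:invert}
\lambda_i=\int_0^1\clip\bigl(i-N(t)\bigr)\,dt .
\end{equation}
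The algorithm substitutes an estimate of $N$ into this formula. That estimate
need not be monotone or nonnegative, which is why no optimization is required.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Input:} The dimension $d$ and estimates
$\hat\alpha_0,\dots,\hat\alpha_k$.
\STATE Set $\hat N(t)=\sum_{j=0}^kc_j(t)\,\hat\alpha_j$, with the coefficients
$c_j(t)$ of Proposition~\ref{prop:steps}.
\STATE \textbf{Output:}
$\hat\lambda_i=\int_0^1\clip\bigl(i-\hat N(t)\bigr)\,dt$ for $1\le i\le d$.
\end{algorithmic}
\caption{[Reading Off the Spectrum]\label{alg:spectrum}}
\end{algorithm}

Each integral is a sum of $O(k)$ terms, so both algorithms run in polynomial
time.

\begin{fact}\label{fact:contract}
If $\|\Sigma\|\le1$, then
$\sum_{i=1}^d|\lambda_i-\hat\lambda_i|\le\int_0^1|\hat N(t)-N(t)|\,dt$.
\end{fact}

\begin{proof}
For $u\le v$, the difference $\clip(i-u)-\clip(i-v)$ is the length of
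$[u,v]\cap[i-1,i]$. Hence $\sum_i|\clip(i-u)-\clip(i-v)|\le|u-v|$ for all real
$u,v$. Take $u=N(t)$ and $v=\hat N(t)$, integrate over $t$, and
use~\eqref{eq:invert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $Y$ by $\sqrt b$ and multiplying the output by $b$, we may assume that
$b=1$. If $n<k$, we return the zero vector. Its error is at most $d$, which
suffices because in this case $k\ge2$ and $g(k)\,d^{k/2-1}/n^{k/2}\ge1$.

If $n\ge k$, we run Algorithm~\ref{alg:moments} and then
Algorithm~\ref{alg:spectrum}. Since
$\sum_jc_j(t)\tr(\Sigma^j)=\sum_iq_t(\lambda_i)$,
\[
\hat N(t)-N(t)=\sum_{j=0}^kc_j(t)\bigl(\hat\alpha_j-\tr(\Sigma^j)\bigr)
+\sum_{i=1}^d\bigl(q_t(\lambda_i)-\one[\lambda_i\le t]\bigr).
\]
Proposition~\ref{prop:moments} gives $\E|\hat\alpha_j-\tr(\Sigma^j)|\le\sqrt V$.
By Fact~\ref{fact:contract} and Proposition~\ref{prop:steps},
\[
\E\left[\sum_{i=1}^d|\lambda_i-\hat\lambda_i|\right]
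\le3^{k+1}\sqrt V+\frac{5d}k
=d\left(g(k)\max\left\{\frac1{\sqrt{nd}},\frac{d^{k/2-1}}{n^{k/2}}\right\}
+\frac5k\right).\qedhere
\]
\end{proof}

\section{Polynomials and Step Functions}\label{sec:steps}

To approximate the step functions, we round $\lambda$ at random to a nearby
point $\xi$, with probabilities that are polynomials in $\lambda$. We then let
$q_t(\lambda)=\Pr[\xi\le t]$. The rounding is easiest to describe on the unit
circle.

\subsection{Proof of Proposition~\ref{prop:steps}}

Let $L=k+2$ and $a_j=\sqrt{2/L}\,\sin(\pi j/L)$, so that $a_0=a_L=0$ and
$\sum_{j=1}^La_j^2=1$. For $|z|=1$ and each $L$th root of unity $\omega$, define
\[
w_\omega(z)=\frac1L\,|h(z/\omega)|^2,\qquad\text{where}\quad
h(z)=\sum_{j=1}^{L-1}a_jz^j .
\]
Since $\sum_\omega\omega^j=0$ for $0<|j|<L$, all real $u_1,\dots,u_L$ satisfy
Parseval's identity,
\[
\frac1L\sum_\omega\Bigl|\sum_{j=1}^Lu_j(z/\omega)^j\Bigr|^2=\sum_{j=1}^Lu_j^2 .
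\]
Apply it to $h(z)$ and to $(1-z)h(z)=\sum_{j=1}^L(a_j-a_{j-1})z^j$. As the sine
is $1$-Lipschitz, we obtain
\begin{equation}\label{eq:kernel}
\sum_\omega w_\omega(z)=1,\qquad
\sum_\omega w_\omega(z)\,|\omega-z|^2=\sum_{j=1}^L(a_j-a_{j-1})^2
\le\frac{2\pi^2}{L^2}\le\Bigl(\frac5k\Bigr)^2 .
\end{equation}

\noindent\emph{The polynomials.}
Let $Q_t(\theta)=\sum_{\re\omega\le t}w_\omega(e^{\mathrm{i}\theta})$. This is a
trigonometric polynomial of degree at most $L-2=k$, with values in $[0,1]$. It
is even, because $w_{\bar\omega}(\bar z)=w_\omega(z)$. Therefore
$Q_t(\theta)=\sum_{j=0}^k\gamma_j(t)\cos j\theta$, with Fourier coefficients
$|\gamma_j(t)|\le2$. Set $q_t=\sum_j\gamma_j(t)T_j$, where $T_j$ is the
Chebyshev polynomial defined by $T_j(\cos\theta)=\cos j\theta$. Then
$q_t(\cos\theta)=Q_t(\theta)$.

By induction from $T_0=1$, $T_1=\lambda$ and $T_{j+1}=2\lambda T_j-T_{j-1}$,
the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence
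$\sum_j|c_j(t)|\le2\sum_{j=0}^k3^j\le3^{k+1}$. The polynomial $q_t$ changes only
when $t$ crosses one of the points $\re\omega$, and expanding the formulas above
computes it in time $\mathrm{poly}(k)$.

\medskip
\noindent\emph{The approximation error.}
Given $\lambda=\cos\theta$, put $z=e^{\mathrm{i}\theta}$, draw $\omega$ with
probability $w_\omega(z)$, and let $\xi=\re\omega$. Then
$q_t(\lambda)=\Pr[\xi\le t]$, so
\[
\int_0^1\bigl|q_t(\lambda)-\one[\lambda\le t]\bigr|\,dt
\le\E\int_0^1\bigl|\one[\xi\le t]-\one[\lambda\le t]\bigr|\,dt
\le\E|\xi-\lambda|\le\E|\omega-z|\le\frac5k,
\]
where the last step is~\eqref{eq:kernel} and the Cauchy--Schwarz
inequality.\qed

\appendix
\section*{Supplementary Material}

\section{Multiplicative Error for the Cycle Estimator}

Nothing above depends on this appendix. Let $y^{(i)}=S^Tx^{(i)}$ denote the
$i$th sample. Up to a factor of $d$, the moment estimator of~\cite{KV} is
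\[
F=\binom nk^{-1}\sum_{\sigma_1<\dots<\sigma_k}\ \prod_{s=1}^k
\bigl\langle y^{(\sigma_s)},y^{(\sigma_{s+1})}\bigr\rangle,
\qquad\sigma_{k+1}=\sigma_1 .
\]
It too can be analyzed without partitions, by combining~\eqref{eq:quad} with
Hoeffding's orthogonal decomposition~\cite{Hoeffding}, the tool that~\cite{BST}
use in the quantum setting. Together with Chebyshev's inequality, the following
bound implies \cite[Theorem~1]{KV}.

\begin{proposition}
For every $S$ and every $k\le n$, we have $\E[F]=\tr(\Sigma^k)$ and
\[
\Var[F]\le(3\beta k)^k\max\left\{\frac1n,\frac{d^{k-2}}{n^k}\right\}
\tr(\Sigma^k)^2 .
\]
\end{proposition}

\begin{proof}
The matrix $\Gamma=SS^T$ has the same eigenvalues as $\Sigma$. We may assume
$S\neq0$ and rescale so that $\tr(\Gamma^k)=1$. For $k=1$ the claim follows
from~\eqref{eq:quad}, since $\|\Gamma\|_F\le\tr(\Gamma)$. So let $k\ge2$.

Put $Z_i=x^{(i)}(x^{(i)})^T-I$. The summand indexed by $\sigma$ is
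\[
\tr\bigl((I+Z_{\sigma_1})\Gamma\cdots(I+Z_{\sigma_k})\Gamma\bigr)
=1+\sum_{\emptyset\ne J\subseteq\sigma}F_{\sigma,J},\qquad
F_{\sigma,J}=\tr\bigl(Z_{j_1}\Gamma^{\ell_1}\cdots Z_{j_r}\Gamma^{\ell_r}\bigr).
\]
Here $J=\{j_1<\dots<j_r\}$, and $\ell_1,\dots,\ell_r\ge1$ are the cyclic gaps
between the positions of these indices in $\sigma$, so they sum to $k$. The
$Z_i$ are independent and centered. Hence $\E[F_{\sigma,J}]=0$, which gives
$\E[F]=1$, and $\E[F_{\sigma,J}F_{\sigma',J'}]=0$ whenever $J\ne J'$.

By~\eqref{eq:quad}, the covariance matrix of the $d^2$ entries of $Z_i$ has
operator norm at most $2\beta$. The covariance matrix of the entries of
$Z_{j_1}\otimes\dots\otimes Z_{j_r}$ is its $r$th Kronecker power, of norm at
most $(2\beta)^r$. Now $F_{\sigma,J}$ is a linear form in these entries, whose
coefficients are the entries of
$\Gamma^{\ell_1}\otimes\dots\otimes\Gamma^{\ell_r}$ in some order. Therefore
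\[
\E[F_{\sigma,J}^2]\le(2\beta)^r\prod_{s=1}^r\tr(\Gamma^{2\ell_s})
\le(2\beta)^rd^{\,p},\qquad p=\sum_{s=1}^r\max\{1-2\ell_s/k,\,0\},
\]
using H\"older's inequality when $2\ell_s<k$ and $\|\Gamma\|\le1$ otherwise. If
every $\ell_s\le k/2$, then $p=r-2$. If not, one term vanishes and
$p\le(r-1)(1-2/k)$. As $r\le k$, both cases give $p\le(r-1)\eta$, where
$\eta=\frac{k-2}{k-1}$.

A fixed set of $r$ indices lies in at most a fraction $(k/n)^r$ of all
$k$-subsets $\sigma'$. By Cauchy--Schwarz,
\[
\Var[F]=\binom nk^{-2}\sum_{\sigma,\sigma'}\
\sum_{\emptyset\ne J\subseteq\sigma\cap\sigma'}\E[F_{\sigma,J}F_{\sigma',J}]
\le\sum_{r=1}^k\binom kr(2\beta k)^r\,\frac{d^{(r-1)\eta}}{n^r}.
\]
The last fraction is geometric in $r$, so it is at most the larger of its end
values, $1/n$ and $d^{k-2}/n^k$. The remaining factors sum to at most
$(1+2\beta k)^k\le(3\beta k)^k$.
\end{proof}

\end{document}
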